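\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Div}{div}

\title{Pointwise divergence of multi-bang regularization\\ for an inverse source problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-bang regularization for recovering a discrete-valued source in the Poisson equation. The reconstructions converge in norm, but we show that they can diverge almost everywhere even for exact data. Suppose that there are at least three admissible values and that the regularization parameters satisfy $\alpha_k\to0$ and $\alpha_{k+1}/\alpha_k\to1$. Then for a Baire-generic source, at almost every point, the reconstructions from exact data take each value adjacent to the true one infinitely often. This is sharp: for every discrete-valued source and every sequence $\alpha_k\to0$, at almost every point, all other wrong values occur only finitely often. Both results have counterparts for noisy data. When the two smallest admissible values have positive sum, we also give an explicit source on the unit ball that satisfies a source condition and an active set condition, and whose reconstructions diverge at every point of a punctured ball along a suitable parameter sequence.
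\end{abstract}

\section{Introduction}

We consider the recovery of a source $u^\dag$ from the solution $y^\dag=Ku^\dag$ of a Poisson equation, where $u^\dag$ is known to belong to
\[
 U:=\{u\in L^2(\Omega):u(x)\in\{u_1,\dots,u_d\}\text{ almost everywhere}\}
\]
for given \emph{labels} $u_1<\dots<u_d$, $d\ge2$. Clason and Do \cite{CD} proposed to reconstruct $u^\dag$ from data $y$ by solving
\begin{equation}\label{eq:tik}
 \min_{u\in L^2(\Omega)}\ \frac12\norm{Ku-y}^2+\alpha\calG(u),
\end{equation}
where $\calG$ is the convex multi-bang penalty. They treat general linear operators and use the Poisson problem for their computations. Since a reconstruction assigns a material to each point, it is natural to ask whether the assignment at a fixed point is eventually correct.

The main theorem of \cite[\S\,4]{CD} asserts almost everywhere convergence of a weakly convergent subsequence of reconstructions, provided that $\alpha\to0$ and $\delta^2/\alpha\to0$ for the noise level $\delta$. Its proof passes from the convergence of an integral of nonnegative Bregman distances to the almost everywhere convergence of the integrands. This step requires a further subsequence, and with that amendment the statement is correct. We determine what happens without it for the Poisson problem.

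Our main result, Theorem~\ref{thm:generic}, holds on any bounded domain in any dimension. Let $d\ge3$, $\alpha_k\to0$ and $\alpha_{k+1}/\alpha_k\to1$. Then for all $u^\dag$ in a residual subset of $U$, the reconstructions $u^k$ from exact data satisfy
\begin{equation}\label{eq:main}
 \liminf_{k\to\infty}u^k(x)=u_{i-1},\qquad \limsup_{k\to\infty}u^k(x)=u_{i+1}\qquad\text{for almost every $x$ with }u^\dag(x)=u_i.
\end{equation}
Here and below, $u_0:=u_1$ and $u_{d+1}:=u_d$. The divergence is caused by thin sheets of a wrong label that travel across the domain as $\alpha$ decreases. It persists for every sequence of noisy data with $\delta_k^2/\alpha_k\to0$. Conversely, Theorem~\ref{thm:bound} shows that the error is eventually at most one label at almost every point, for every $u^\dag\in U$ and every sequence $\alpha_k\to0$ with $\sum_k\delta_k^2/\alpha_k<\infty$. Thus \eqref{eq:main} identifies the best pointwise statement that holds for all sources and all parameter sequences.

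A generic element of $U$ is very irregular, and it is suggested in \cite[\S\,8]{CD} that an active set condition might yield pointwise rates. For $u_1+u_2>0$, Theorem~\ref{thm:rings} gives an explicit source on the unit ball, made of concentric rings, that satisfies the source condition of \cite{CD} and an active set condition with exponent $1/2$. Its reconstructions from exact data converge in $L^1$ at an algebraic rate. Along a suitable sequence $\alpha_k\to0$, they nevertheless diverge at every point $x$ with $0<|x|<1/2$.

\bigskip

The multi-bang penalty goes back to Clason and Kunisch \cite{CK1,CK2}; vector-valued and relaxed versions are studied in \cite{CTW,Manns}. Clason, Do and P\"orner \cite{CDP} adapted the active set condition of \cite{WW} to this penalty and derived an $L^1$ growth estimate and approximation rates from it. We know of no earlier proof of pointwise divergence for exact data, nor of the one-label bound. Several of our tools are classical. Compact support and oscillation for fourth-order equations with a sign-type nonlinearity were studied by Berkovitz and Pollard \cite{BP}, Bernis \cite{Bernis}, and Brunovsk\'y and Mallet-Paret \cite{BM}; we prove the versions that we need. The control of a maximal function by a square function follows Stein \cite{Stein}, and Lipschitz estimates for regularization paths appear in \cite{BB}. The ring example uses Pr\"ufer's angle and the exclusion of double zeros, as in the oscillation theory of Leighton and Nehari \cite{LN}.

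\bigskip

Section~\ref{sec:reg} collects the optimality conditions and a comparison inequality. The one-label bound is proved in Section~\ref{sec:bound}. In Section~\ref{sec:layers} we construct one-dimensional transition layers, from which generic divergence is derived in Section~\ref{sec:generic}. The ring example follows in Section~\ref{sec:rings}.

\section{Multi-bang regularization}\label{sec:reg}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded domain, and let $K:H^{-1}(\Omega)\to H^1_0(\Omega)$ be the inverse of $-\Delta$. On $L^2(\Omega)$, whose norm we denote by $\norm{\cdot}$, this operator is self-adjoint, injective and compact. We equip $U$ with the $L^1$ distance, which makes it a complete metric space, and write $\co U$ for the set of measurable functions with values in $[u_1,u_d]$.

The penalty is $\calG(u)=\int_\Omega g(u)\,dx$, where $g$ interpolates $v^2/2$ linearly between consecutive labels and equals $\infty$ outside $[u_1,u_d]$. With the \emph{thresholds} $\theta_i:=\frac12(u_i+u_{i+1})$ for $1\le i<d$, and with $\theta_0:=-\infty$ and $\theta_d:=\infty$, the Fenchel conjugate satisfies
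\[
 \partial g^*(q)=\begin{cases}\{u_i\}&\text{if }\theta_{i-1}<q<\theta_i,\\ [u_i,u_{i+1}]&\text{if }q=\theta_i.\end{cases}
\]
By \cite[\S\S\,3, 5]{CD}, problem \eqref{eq:tik} has a unique solution $u$, characterized by
\begin{equation}\label{eq:opt}
 z=\alpha^{-1}(y-Ku),\qquad q=Kz,\qquad u\in\partial g^*(q)\quad\text{almost everywhere}.
\end{equation}
For exact data $y=y^\dag=Ku^\dag$ with $u^\dag\in U$, we denote these functions by $u_\alpha,z_\alpha,q_\alpha$. Then $q_\alpha\in H^4_{\mathrm{loc}}(\Omega)$ and
\begin{equation}\label{eq:plate}
 \alpha\Delta^2q_\alpha=u^\dag-u_\alpha .
\end{equation}
The derivatives of a Sobolev function vanish almost everywhere on each level set. Hence $u_\alpha=u^\dag$ almost everywhere on $\{q_\alpha=\theta_i\}$, and so $u_\alpha\in U$.

For $v\in[u_1,u_d]$ and $q\in\R$, set $\Phi(v,q):=g(v)+g^*(q)-vq$. This function is nonnegative, vanishes exactly when $v\in\partial g^*(q)$, and is Lipschitz in $q$ with constant $u_d-u_1$. If $q\in\partial g(u_i)$, then $\Phi(v,q)=g(v)-g(u_i)-q(v-u_i)$. Consequently, for $\kappa>0$,
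\begin{equation}\label{eq:margin}
 \Phi(v,q)\ge\kappa|v-u_i|\qquad\text{if }\theta_{i-1}+\kappa\le q\le\theta_i-\kappa.
\end{equation}

\begin{lemma}\label{lem:gap}
Let $u$ solve \eqref{eq:tik}. For all $\hat u\in\co U$, $\hat z\in L^2(\Omega)$ and $\hat q=K\hat z$,
\[
 \int_\Omega\Phi(u,\hat q)\,dx\le\int_\Omega\Phi(\hat u,\hat q)\,dx+\frac1{2\alpha}\norm{y-K\hat u-\alpha\hat z}^2 .
\]
\end{lemma}
\begin{proof}
As a function of $\hat u$, the right-hand side differs by a constant from $\alpha^{-1}$ times the functional in \eqref{eq:tik}. It is therefore minimal at $\hat u=u$.
\end{proof}

From now on, $\alpha_k>0$ and $\delta_k\ge0$ are sequences with
\begin{equation}\label{eq:rule}
 \alpha_k\to0,\qquad \delta_k^2/\alpha_k\to0.
\end{equation}
Data $y^k\in L^2(\Omega)$ are called \emph{admissible} if $\norm{y^k-y^\dag}\le\delta_k$ for all $k$. We write $u^k,z^k,q^k$ for the solution of \eqref{eq:opt} with $y=y^k$ and $\alpha=\alpha_k$. The part of the convergence theorem in \cite{CD} that needs no subsequence is the following.

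\begin{proposition}\label{prop:L1}
For $u^\dag\in U$ and admissible data, $u^k\to u^\dag$ in $L^1(\Omega)$.
\end{proposition}
\begin{proof}
By \eqref{eq:margin}, $\Phi(u^k,u^\dag)\ge\kappa|u^k-u^\dag|$ for some fixed $\kappa>0$. Lemma~\ref{lem:gap} with $\hat u=u^\dag$ and any $\hat q\in C_c^\infty(\Omega)$ thus gives
\[
 \kappa\limsup_{k\to\infty}\norm{u^k-u^\dag}_{L^1}\le2(u_d-u_1)\norm{\hat q-u^\dag}_{L^1}.
\]
The right-hand side can be made arbitrarily small.
\end{proof}

\section{Pointwise bounds}\label{sec:bound}

Fix $u^\dag\in U$. We will show that near almost every point, $q^k$ is asymptotically affine on the length scale $\alpha_k^{1/4}$. We start with two estimates for the regularization path.

\begin{lemma}\label{lem:path}
If $z$ and $z'$ are given by \eqref{eq:opt} for $(y,\alpha)$ and $(y',\alpha')$, respectively, then
\begin{equation}\label{eq:lip}
 \alpha\norm{z-z'}\le\norm{y-y'}+|\alpha-\alpha'|\,\norm{z'}.
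\end{equation}
Moreover, $\sum_{j\ge0}\beta_j\norm{z_{\beta_j}}^2<\infty$ for $\beta_j:=2^{-j}$.
\end{lemma}
\begin{proof}
Monotonicity of $\partial g^*$ gives
\[
 0\le\langle u-u',q-q'\rangle=\langle y-y'-\alpha z+\alpha'z',z-z'\rangle,
\]
which implies \eqref{eq:lip}. Next, let $\mu(\alpha):=\frac\alpha2\norm{z_\alpha}^2+\calG(u_\alpha)$. This is the minimum in \eqref{eq:tik} for exact data, divided by $\alpha$, so $0\le\mu(\alpha)\le\calG(u^\dag)$. Using $u_\alpha$ as a competitor for the parameter $2\alpha$, we find $\frac\alpha4\norm{z_\alpha}^2\le\mu(\alpha)-\mu(2\alpha)$. Summation over $\alpha=\beta_j$ proves the second claim.
\end{proof}

Fix an open set $\Omega'\Subset\Omega$, and let $Mf$ denote the Hardy--Littlewood maximal function of $|f|\chi_{\Omega'}$.

\begin{lemma}\label{lem:max}
If $\sum_k\delta_k^2/\alpha_k<\infty$ and the data are admissible, then
\[
 \eps_k:=\alpha_k^{1/2}M(\nabla^2q^k)+\alpha_k^{-1/2}M(y^k-y^\dag)\to0\qquad\text{almost everywhere}.
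\]
\end{lemma}
\begin{proof}
By interior regularity, $T:=\nabla^2K$ is bounded from $L^2(\Omega)$ to $L^2(\Omega')$. By \eqref{eq:lip}, on $[\beta_j,2\beta_j]$ the map $\alpha\mapsto z_\alpha$ has norm at most $2\norm{z_{\beta_j}}$ and Lipschitz constant at most $2\norm{z_{\beta_j}}/\beta_j$. Since it has values in a Hilbert space, it is the integral of its derivative $\dot z_\alpha$. Thus
\[
 F_j:=|Tz_{\beta_j}|+\int_{\beta_j}^{2\beta_j}|T\dot z_\alpha|\,d\alpha
\]
satisfies $\norm{F_j}_{L^2(\Omega')}\le C\norm{z_{\beta_j}}$, and $M(Tz_\alpha)\le MF_j$ for all $\alpha\in[\beta_j,2\beta_j]$. For large $k$, choose $j=j(k)$ such that this interval contains $\alpha_k$. Then $j(k)\to\infty$ and
\[
 \eps_k\le(2\beta_j)^{1/2}MF_j+\alpha_k^{1/2}M\bigl(T(z^k-z_{\alpha_k})\bigr)+\alpha_k^{-1/2}M(y^k-y^\dag).
\]
Recall that $M$ is bounded on $L^2$. By Lemma~\ref{lem:path}, the squared $L^2$ norms of the first term are summable over $j$. Those of the other two terms are at most $C\delta_k^2/\alpha_k$ and hence summable over $k$. All three terms therefore tend to zero almost everywhere.
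\end{proof}

\begin{theorem}\label{thm:bound}
Let $u^\dag\in U$, let $\alpha_k\to0$ and $\sum_k\delta_k^2/\alpha_k<\infty$, and let the data be admissible. Then for each $i$ and almost every $x$ with $u^\dag(x)=u_i$,
\[
 u_{i-1}\le u^k(x)\le u_{i+1}\qquad\text{for all sufficiently large }k.
\]
Furthermore, the mean of $u^k$ over $B(x,\alpha_k^{1/4})$ converges to $u^\dag(x)$ for almost every $x$.
\end{theorem}
\begin{proof}
Since $\Omega'$ is arbitrary, it suffices to consider $x\in\Omega'$ such that $\eps_k(x)\to0$, $u^k(x)\in\partial g^*(q^k(x))$ for all $k$, and $x$ is a Lebesgue point of $u^\dag$ and of every $q^k$. Let $B$ be the unit ball. For large $k$ and $t\in B$, set
\[
 \ell_k:=\alpha_k^{1/4},\qquad\tilde u^k(t):=u^k(x+\ell_kt),\qquad\tilde q^k(t):=q^k(x+\ell_kt).
\]
From \eqref{eq:opt} we have $u^\dag-u^k=\Delta(\alpha_k\Delta q^k+y^k-y^\dag)$. For $\varphi\in C_c^\infty(B)$, rescaling gives
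\[
 \Bigl|\int_B\bigl(u^\dag(x+\ell_kt)-\tilde u^k(t)\bigr)\varphi(t)\,dt\Bigr|\le C\norm{\Delta\varphi}_\infty\,\eps_k(x).
\]
As the $\tilde u^k$ are uniformly bounded, we obtain
\begin{equation}\label{eq:blowup}
 \tilde u^k\rightharpoonup u_i\qquad\text{in }L^2(B).
\end{equation}
This proves the claim about the means.

For $r\le\ell_k$, let $P_r$ be the affine function for which $q^k-P_r$ and its gradient have mean zero on $B(x,r)$. By Poincar\'e's inequality, the mean of $|q^k-P_r|$ on this ball is at most $Cr^2M(\nabla^2q^k)(x)$. The same bound then holds for $|P_r(x)-P_{r/2}(x)|$, and $P_r(x)\to q^k(x)$ as $r\to0$. Summing over dyadic radii, we obtain affine functions $P^k$ with
\begin{equation}\label{eq:affine}
 P^k(0)=q^k(x),\qquad\int_B|\tilde q^k-P^k|\,dt\le C\eps_k(x).
\end{equation}

Suppose now that $i<d$ and that $q^k(x)\ge\theta_i+\kappa$ along a subsequence for some $\kappa>0$. Then $P^k\ge\theta_i+\kappa$ on a half-ball $H_k\subset B$. After a further extraction, the $H_k$ converge in measure to a half-ball $H$. By \eqref{eq:affine}, we have $\tilde q^k>\theta_i$, and hence $\tilde u^k\ge u_{i+1}$, on $H$ outside a set whose measure tends to zero. This contradicts \eqref{eq:blowup}. Thus $\limsup_kq^k(x)\le\theta_i<\theta_{i+1}$, which implies $u^k(x)\le u_{i+1}$ for large $k$. For $i=d$ this inequality is trivial. The lower bound follows in the same way.
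\end{proof}

\section{Transition layers}\label{sec:layers}

To show that the adjacent labels do occur, we study \eqref{eq:plate} in one variable, allowing the source to lie between two labels. The first lemma describes how a solution can leave a threshold. It applies to
\[
 L=c\Bigl(s^{1-n}\frac d{ds}\,s^{n-1}\frac d{ds}\Bigr)^2,\qquad c>0,\quad n\ge1,
\]
which includes $L=d^4/ds^4$.

\begin{lemma}\label{lem:osc}
Let $J\subset(0,\infty)$ be an interval with endpoint $r>0$, let $1\le i<d$, and let $b\in[u_i,u_{i+1}]$. Suppose that $Q\in W^{4,1}(J)$ satisfies $LQ+V=b$ with $V\in\partial g^*(Q)$ almost everywhere, and that $Q-\theta_i$ and its first three derivatives vanish at $r$. If $Q$ is not constant near $r$, then $Q-\theta_i$ takes both signs arbitrarily close to $r$, and $u_i<b<u_{i+1}$.
\end{lemma}
\begin{proof}
Shrinking $J$, we may assume $\theta_{i-1}<Q<\theta_{i+1}$, so that $V\in[u_i,u_{i+1}]$. Four integrations starting at $r$ show that $\pm LQ\ge0$ near $r$ implies $\pm(Q-\theta_i)\ge0$ near $r$.

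Suppose that $Q\le\theta_i$ near $r$. We have $LQ=b-u_i\ge0$ almost everywhere on $\{Q<\theta_i\}$ and $LQ=0$ almost everywhere on $\{Q=\theta_i\}$. Hence also $Q\ge\theta_i$, so $Q$ is constant near $r$. The case $Q\ge\theta_i$ is symmetric. Finally, if $b\in\{u_i,u_{i+1}\}$, then $LQ=b-V$ has one sign. So does $Q-\theta_i$, which we have just excluded.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $i,j\in\{1,\dots,d-1\}$ be distinct and let $a\in(u_j,u_{j+1})$. There is an $R_->0$ with the following property. For $b\in(u_i,u_{i+1})$, let $\phi:=a$ on $(-\infty,0)$ and $\phi:=b$ on $(0,\infty)$. Then there are $R_+>0$, $Q\in W^{4,\infty}(\R)$ and $V\in L^\infty(\R)$ with
\begin{equation}\label{eq:layer}
 Q''''+V=\phi,\quad V\in\partial g^*(Q),\qquad Q=\theta_j\text{ on }(-\infty,-R_-],\quad Q=\theta_i\text{ on }[R_+,\infty),
\end{equation}
such that $Q-\theta_i$ takes both signs in every left neighborhood of $R_+$. Moreover, $R_+\to\infty$ as $b\to u_i$ or $b\to u_{i+1}$.
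\end{lemma}
\begin{proof}
We proceed in four steps.
\begin{enumerate}[label=(\roman*),wide]
\item \emph{Existence.} With $c_b:=\min\{b-u_i,u_{i+1}-b\}$, we have
\[
 c_b|q-\theta_i|\le\Phi(b,q)\le(u_d-u_1)|q-\theta_i|,
\]
and similarly for $a$ and $\theta_j$. Consider the functional
\[
 \int_\R\tfrac12|Q''|^2+\Phi(\phi,Q)\,ds
\]
on $H^2_{\mathrm{loc}}(\R)$. A fixed smooth transition from $\theta_j$ to $\theta_i$ bounds its infimum by a constant $E$ independent of $b$. Minimizing sequences are bounded in $H^2_{\mathrm{loc}}(\R)$, so a minimizer $Q$ exists by lower semicontinuity. The subdifferential sum rule on bounded intervals yields $Q''''+V=\phi$ with $V\in\partial g^*(Q)$.

\item \emph{Finite width.} Let $w:=Q-\theta_i$. For $s\ge0$, let $e(s)$ be the part of the above integral over $(s,\infty)$. Suppose that $e(s)>0$, and set $\ell:=e(s)^{1/5}$. Among $N$ consecutive intervals of length $\ell$ starting at $s$, one interval $I$ carries energy at most $\ell^5/N$. Hence
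\[
 \sup_I(|w|+\ell|w'|)\le C\bigl(\ell^{-1}\norm{w}_{L^1(I)}+\ell^{3/2}\norm{w''}_{L^2(I)}\bigr)\le C_b\,\ell^4N^{-1/2}.
\]
On $I$, replace $w$ by the cubic that matches $(w,w')$ at the left endpoint and has a double zero at the right endpoint. To the right of $I$, replace $w$ by zero. The new part has energy at most $C_b'\ell^5N^{-1/2}$. For a suitable $N=N(b)$, minimality therefore gives
\[
 e\bigl(s+Ne(s)^{1/5}\bigr)\le e(s)/2.
\]
Iterating from $s=0$, we find that $e$ vanishes beyond $NE^{1/5}/(1-2^{-1/5})$. The same argument on the negative half-line gives an $R_-$ independent of $b$. Let $R_+\ge0$ be minimal such that $Q=\theta_i$ on $[R_+,\infty)$.

\item \emph{Oscillation.} If $R_+=0$, then $Q''(0)=Q'''(0)=0$, and integration by parts gives
\[
 \int_{-R_-}^0|Q''|^2\,ds=\int_{-R_-}^0(a-V)(Q-\theta_j)\,ds\le0.
\]
Then $Q(0)=\theta_j$, which contradicts $Q(0)=\theta_i$. Hence $R_+>0$, and Lemma~\ref{lem:osc} gives the sign changes. Note that the proof of $R_+>0$ uses only \eqref{eq:layer}.

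\item \emph{Growth of $R_+$.} Suppose that $R_+$ stays bounded along a sequence of values $b$ tending to $u_i$ or $u_{i+1}$. Since $|Q''''|\le u_d-u_1$, along a subsequence the functions $Q$ converge in $C^3$ and the functions $V$ converge weakly on bounded intervals. As the subdifferential is strongly--weakly closed, the limit solves \eqref{eq:layer} with $b\in\{u_i,u_{i+1}\}$. Its minimal $R_+$ is positive by (iii). This contradicts Lemma~\ref{lem:osc}.\qedhere
\end{enumerate}
\end{proof}

\section{Generic divergence}\label{sec:generic}

Since $\phi$ is invariant under dilations, $Q(s/\alpha^{1/4})$ solves the one-dimensional problem for every $\alpha$ with the same source. An interval on which $V$ equals a wrong label therefore sweeps through the half-line as $\alpha$ varies. The next lemma places many copies of this layer into an arbitrary source, at small cost in $L^1$. We assume in addition to \eqref{eq:rule} that
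\begin{equation}\label{eq:slow}
 \alpha_{k+1}/\alpha_k\to1.
\end{equation}
For adjacent labels $v,v'$ and $m\in\N$, define
\[
 E_m:=\{x\in\Omega:u^\dag(x)=v\text{ and }|u^k(x)-v'|\ge1/m\text{ for all }k\ge m\}.
\]

\begin{lemma}\label{lem:dense}
Let $d\ge3$ and assume \eqref{eq:rule} and \eqref{eq:slow}. Fix adjacent labels $v,v'$ and $m\in\N$. For every $f_0\in U$ and $\eps\in(0,1/2)$, there is a nonempty open set $O\subset U$ such that
\[
 \norm{u^\dag-f_0}_{L^1}\le C\eps\qquad\text{and}\qquad|E_m|\le C\eps
\]
for all $u^\dag\in O$ and all admissible data. The constant $C$ depends only on $\Omega$ and the labels.
\end{lemma}
\begin{proof}
Let $\{v,v'\}=\{u_i,u_{i+1}\}$.
\begin{enumerate}[label=(\roman*),wide]
\item \emph{Choice of the layer.} As $d\ge3$, we can choose $j\ne i$ in $\{1,\dots,d-1\}$. Apply Lemma~\ref{lem:layer} with $a=\theta_j$, and choose $b$ such that $|b-v|\le\eps$ and $R_-\le\eps R_+$. By the sign changes at $R_+$, there are $(1-\eps)R_+<s_1<s_2<R_+$ such that $Q$ maps $[s_1,s_2]$ into the interior of $\partial g(v')$. By \eqref{eq:margin}, there is a $\kappa>0$ with
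\begin{equation}\label{eq:kappa}
 \Phi(t,Q(s))\ge\kappa|t-v'|\qquad\text{for }t\in[u_1,u_d],\ s\in[s_1,s_2].
\end{equation}
Set $\sigma:=(s_1/s_2)^{1/2}$, choose $N\in\N$ with $\sigma^N\le\eps$, and let $\tau:=\eps\kappa/(m(N+1))$.

For a function on $[-R_-,R_+]$ or a subset of this interval, let $\sharp$ denote the periodic extension to $\R$ by repeated reflection at the endpoints. For $0<\lambda\le1$, put $Q_\lambda:=Q(\cdot/\lambda)^\sharp$ and $V_\lambda:=V(\cdot/\lambda)^\sharp$. The first three derivatives of $Q(\cdot/\lambda)$ vanish at both endpoints. Hence $Q_\lambda\in W^{4,\infty}(\R)$ and
\begin{equation}\label{eq:periodic}
 \lambda^4Q_\lambda''''+V_\lambda=\phi^\sharp,\qquad V_\lambda\in\partial g^*(Q_\lambda).
\end{equation}

\item \emph{The laminate.} Choose an open set $D$ with $\{f_0=v\}\subset D\subset\Omega$ and $|D\setminus\{f_0=v\}|\le\eps$. Since $\Phi(f_0,f_0)=0$, we can choose $q^\circ\in C_c^\infty(\Omega)$ with $\int_\Omega\Phi(f_0,q^\circ)\,dx\le\tau$. Let $\Phi_0>0$ be an upper bound for $\Phi(t,q)$ for $t\in[u_1,u_d]$ and $|q|\le\norm{Q}_\infty+\norm{q^\circ}_\infty$. Choose $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$ and
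\[
 |D\cap\{\zeta\ne1\}|\le\min\{\eps,\tau/\Phi_0\}.
\]
All of these objects now stay fixed. Let $k_0\ge m$ be large and put $h:=\alpha_{k_0}^{1/4}$; below, $o(1)$ refers to $k_0\to\infty$. Define
\[
 f_h(x):=\phi^\sharp(x_1/h)\quad\text{in }D,\qquad f_h:=f_0\quad\text{in }\Omega\setminus D.
\]
Averaging over periods gives
\begin{equation}\label{eq:cost}
 \norm{f_h-v}_{L^1(D)}\le C\eps+o(1).
\end{equation}
For $0\le\nu\le N$, let $k_\nu$ be the first index $k\ge k_0$ with $\alpha_k^{1/4}\le\sigma^\nu h$, and put $\lambda_\nu:=\alpha_{k_\nu}^{1/4}/h$. Then $\lambda_0=1$. By \eqref{eq:slow}, we have $\sigma^{\nu+1}\le\lambda_\nu\le\sigma^\nu$ for large $k_0$. Consecutive intervals $I_\nu:=[\lambda_\nu s_1,\lambda_\nu s_2]$ therefore intersect, and their union contains $[\eps R_+,(1-\eps)R_+]$. The latter interval omits at most the fraction $3\eps$ of $[-R_-,R_+]$. Thus the sets
\[
 S_\nu:=\{x\in D:\zeta(x)=1,\ x_1/h\in I_\nu^\sharp\}
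\]
satisfy
\begin{equation}\label{eq:cover}
 |D\setminus(S_0\cup\dots\cup S_N)|\le C\eps+o(1).
\end{equation}

\item \emph{Comparison functions.} Fix $\nu$, and write $\lambda=\lambda_\nu$ and $\alpha=\alpha_{k_\nu}=\lambda^4h^4$. With $\tilde q(x):=Q_\lambda(x_1/h)$, define
\[
 \hat u:=(1-\zeta)f_h+\zeta V_\lambda(x_1/h),\qquad\hat q:=(1-\zeta)q^\circ+\zeta\tilde q,\qquad\hat z:=-\Delta\hat q.
\]
Then $\hat u\in\co U$ and $\hat q=K\hat z$. The function $\Phi(\hat u,\hat q)$ vanishes where $\zeta=1$ and equals $\Phi(f_0,q^\circ)$ outside $D$. Hence
\begin{equation}\label{eq:gap1}
 \int_\Omega\Phi(\hat u,\hat q)\,dx\le2\tau.
\end{equation}
Let $\omega:=\Delta\tilde q$. By \eqref{eq:periodic},
\[
 f_h-\hat u=\alpha\zeta\Delta\omega=\alpha\bigl(\Delta(\zeta\omega)-2\Div(\omega\nabla\zeta)+\omega\Delta\zeta\bigr),
\]
and therefore
\[
 K(f_h-\hat u)-\alpha\hat z=\alpha\bigl((\Delta\hat q-\zeta\omega)-2K\Div(\omega\nabla\zeta)+K(\omega\Delta\zeta)\bigr).
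\]
The derivatives of $Q_\lambda$ are bounded uniformly for $\lambda\in[\sigma^{N+1},1]$. It follows that $\Delta\hat q-\zeta\omega=O(h^{-1})$ uniformly. It also follows that $h^2\omega=h\,\partial_{x_1}[Q_\lambda'(x_1/h)]$ is bounded and tends weakly to zero. Since $K$ and $K\Div$ are compact on $L^2$, the last two terms in the parentheses have norm $o(h^{-2})$. As $\alpha^{1/2}\le h^2$, we obtain
\begin{equation}\label{eq:gap2}
 \alpha^{-1/2}\norm{K(f_h-\hat u)-\alpha\hat z}=o(1).
\end{equation}

\item \emph{The open set.} Fix $k_0$ so large that the $o(1)$ terms in \eqref{eq:cost} and \eqref{eq:cover} are at most $\eps$. By \eqref{eq:rule}, we can also require that for each $\nu$, the sum of $\alpha_{k_\nu}^{-1/2}\delta_{k_\nu}$ and the left-hand side of \eqref{eq:gap2} is at most $\sqrt\tau/2$. Let $O$ consist of all $u^\dag\in U$ with
\[
 \norm{u^\dag-f_0}_{L^1}<C_1\eps,\qquad\norm{K(u^\dag-f_h)}<\tfrac12\min_\nu(\tau\alpha_{k_\nu})^{1/2}.
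\]
This set is open in $U$. To see that it is nonempty, approximate $f_h$ weakly by functions $f\in U$ that equal $f_0$ outside $D$, take the values $u_j,u_{j+1}$ where $f_h=a$, and take the values $u_i,u_{i+1}$ where $f_h=b$. Then $Kf\to Kf_h$. Since $f-v$ has a fixed sign on each of these two subsets of $D$, we also have $\norm{f-v}_{L^1(D)}\to\norm{f_h-v}_{L^1(D)}$. By \eqref{eq:cost} and the choice of $D$, eventually $f\in O$ for a suitable $C_1$ depending only on $\Omega$ and the labels.

Let $u^\dag\in O$ and let the data be admissible. Our choices ensure that $\norm{y^{k_\nu}-K\hat u-\alpha_{k_\nu}\hat z}^2\le\tau\alpha_{k_\nu}$. Lemma~\ref{lem:gap}, \eqref{eq:kappa} and \eqref{eq:gap1} now give
\[
 \kappa\int_{S_\nu}|u^{k_\nu}-v'|\,dx\le3\tau .
\]
Hence $|E_m\cap S_\nu|\le3\tau m/\kappa=3\eps/(N+1)$. Finally, $E_m\setminus D\subset\{u^\dag\ne f_0\}$ has measure at most $C\eps$. Together with \eqref{eq:cover}, this gives $|E_m|\le C\eps$.\qedhere
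\end{enumerate}
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:generic}
Let $d\ge3$, and let $\alpha_k,\delta_k$ satisfy \eqref{eq:rule} and \eqref{eq:slow}. There is a residual, and hence dense, subset of $U$ such that the following holds for every $u^\dag$ in it and all admissible data. For each $i$ and almost every $x$ with $u^\dag(x)=u_i$:
\begin{enumerate}[label=(\roman*)]
\item $u_{i-1}$, $u_i$ and $u_{i+1}$ are cluster points of $u^k(x)$; in particular, $u^k(x)$ diverges;
\item if $\sum_k\delta_k^2/\alpha_k<\infty$, then $\liminf_ku^k(x)=u_{i-1}$ and $\limsup_ku^k(x)=u_{i+1}$;
\item if $\delta_k=0$ for all $k$, then the values that $u^k(x)$ takes infinitely often are exactly $u_{i-1}$, $u_i$ and $u_{i+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $m$ and each ordered pair $(v,v')$ of adjacent labels, Lemma~\ref{lem:dense} yields a dense open set of sources for which $|E_m|<1/m$ for all admissible data. The intersection of these countably many sets is residual, and it is dense by Baire's theorem. Let $u^\dag$ belong to it. Since the sets $E_m$ increase with $m$, they are all null. Hence $v'$ is a cluster point of $u^k(x)$ for almost every $x$ with $u^\dag(x)=v$. So is $v$, by Proposition~\ref{prop:L1}. This proves (i). Claim (ii) now follows from Theorem~\ref{thm:bound}, and (iii) follows because $u^k\in U$ for exact data.
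\end{proof}

The residual set may depend on the sequences $\alpha_k$ and $\delta_k$, but not on the data. The theorem applies, for example, to $\delta_k=1/k$ with the rule $\alpha_k=c\delta_k$ used in \cite{CD}. The assumption $d\ge3$ cannot simply be dropped: if $d=2$ and $u_1=-u_2$, then $\calG$ is constant on $\co U$, and $u_\alpha=u^\dag$ for every $\alpha$.

\section{Divergence under a source condition}\label{sec:rings}

Let $\Omega$ now be the unit ball in $\R^n$, $n\ge1$, and let $d\ge2$. We assume $u_1+u_2>0$, as is the case for the labels in \cite[\S\,7]{CD}. With $t(x):=\frac14-|x|^2$, define
\begin{equation}\label{eq:rings}
 u^\dag(x):=\begin{cases}u_2&\text{if }t(x)>0\text{ and }\sin(\log t(x))>0,\\u_1&\text{otherwise}.\end{cases}
\end{equation}
This source consists of alternating rings that accumulate at the sphere $|x|=1/2$ from the inside. We first check the source condition and the active set condition, the latter in the form of \cite[Assumption REG]{CDP} applied to the subgradient.

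\begin{proposition}\label{prop:source}
There is a $z^\dag\in L^\infty(\Omega)$ such that $q^\dag:=K^*z^\dag\in\partial\calG(u^\dag)$ and, for all small $\eps>0$,
\begin{equation}\label{eq:active}
 \bigl|\{x\in\Omega:\min_{1\le i<d}|q^\dag(x)-\theta_i|\le\eps\}\bigr|\le C\eps^{1/2}.
\end{equation}
Moreover, $\norm{u_\alpha-u^\dag}_{L^1}\le C\alpha^{1/3}$ for small $\alpha$.
\end{proposition}
\begin{proof}
Set
\[
 q^\dag:=\begin{cases}\theta_1+(u_2-\theta_1)\,t^2\sin(\log t)&\text{if }t>0,\\ \theta_1\bigl(1-\frac{16}9t^2\bigr)&\text{if }t\le0.\end{cases}
\]
Then $q^\dag\in W^{2,\infty}(\Omega)\cap H^1_0(\Omega)$, so we can take $z^\dag=-\Delta q^\dag$. We have $q^\dag<u_2<\theta_2$. Since $\theta_1>0$, the signs of $q^\dag-\theta_1$ show that $u^\dag\in\partial g^*(q^\dag)$.

For $j\ge0$, the set of $t\in[e^{-\pi(j+1)},e^{-\pi j}]$ with $t^2|\sin(\log t)|\le\eps$ has length at most $Ce^{-\pi j}\min\{1,\eps e^{2\pi j}\}$. These bounds sum to at most $C\eps^{1/2}$, and the range $t\le0$ contributes the same order. Since $\nabla t$ vanishes only at the origin, where $q^\dag\ne\theta_1$, we obtain \eqref{eq:active}.

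Lemma~\ref{lem:gap} gives $\int_\Omega\Phi(u_\alpha,q^\dag)\,dx\le\frac\alpha2\norm{z^\dag}^2$. As in \cite[Lem.~3.3]{CDP}, we split off the set in \eqref{eq:active} and use \eqref{eq:margin} on its complement. This yields $\norm{u_\alpha-u^\dag}_{L^1}\le C(\eps^{1/2}+\alpha/\eps)$, and we take $\eps=\alpha^{2/3}$.
\end{proof}

By uniqueness, $q_\alpha$ is radial. By elliptic regularity, it is bounded in $W^{4,p}(\Omega)$ for every $p<\infty$, and hence in $C^3(\overline\Omega)$, locally uniformly in $\alpha>0$. By \eqref{eq:lip}, it depends continuously on $\alpha$ in $L^2(\Omega)$, and therefore also in $C^1(\overline\Omega)$. We write $w_\alpha(r):=q_\alpha(x)-\theta_1$ for $r=|x|$. Note that $w_\alpha(1)=-\theta_1\ne0$.

\begin{lemma}\label{lem:simple}
For every $\alpha>0$, all zeros of $w_\alpha$ in $(0,1]$ are simple.
\end{lemma}
\begin{proof}
Suppose that $w_\alpha(r)=w_\alpha'(r)=0$ for some $0<r<1$. Then $q_\alpha-\theta_1\in H^2_0(B(0,r))$, and \eqref{eq:plate} gives
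\[
 \alpha\int_{B(0,r)}|\Delta q_\alpha|^2\,dx=\int_{B(0,r)}(u^\dag-u_\alpha)(q_\alpha-\theta_1)\,dx\le0,
\]
because $u^\dag\in\{u_1,u_2\}$. Hence $w_\alpha=0$ on $[0,r]$. Let $\rho\in[r,1)$ be maximal such that $w_\alpha=0$ on $[0,\rho]$. Then $w_\alpha$ and its first three derivatives vanish at $\rho$, and $w_\alpha$ is not constant in any right neighborhood of $\rho$. Since the rings accumulate only from the inside, $u^\dag$ is equal to a single label $b\in\{u_1,u_2\}$ on some such neighborhood. This contradicts Lemma~\ref{lem:osc}.
\end{proof}

Convergence in $L^1$ forces $w_\alpha$ to acquire more and more zeros near $r=1/2$. By Lemma~\ref{lem:simple}, these zeros cannot be created at a positive radius, and they cannot enter through the boundary. They must therefore come from the center and cross every smaller sphere.

\begin{theorem}\label{thm:rings}
Let $\Omega$ be the unit ball, let $u_1+u_2>0$, and let $u^\dag$ be given by \eqref{eq:rings}. There is a sequence $\alpha_k\downarrow0$ with the following property. For every $x$ with $0<|x|<1/2$ and each $i\in\{1,2\}$, there are infinitely many $k$ such that $u_{\alpha_k}=u_i$ in a neighborhood of $x$.
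\end{theorem}
\begin{proof}
Fix $r_0\in(0,1/2)$, and let $Z(\alpha)$ be the number of zeros of $w_\alpha$ in $[r_0,1]$. It is finite by Lemma~\ref{lem:simple}. Consider any $N$ consecutive rings with radii in $(r_0,1/2)$. Since $u_\alpha\in U$ and $u_\alpha\to u^\dag$ in $L^1$, for small $\alpha$ we have $u_\alpha=u^\dag$ on a subset of positive measure of each of them. Thus $w_\alpha$ is negative somewhere in each ring with label $u_1$ and positive somewhere in each ring with label $u_2$. Hence $Z(\alpha)\ge N-1$ for small $\alpha$, that is, $Z(\alpha)\to\infty$ as $\alpha\to0$.

By Lemma~\ref{lem:simple}, there are continuous functions $\varrho>0$ and $\vartheta$ on $(0,\infty)\times[r_0,1]$ with
\[
 w_\alpha(r)=\varrho(\alpha,r)\sin\vartheta(\alpha,r),\qquad w_\alpha'(r)=\varrho(\alpha,r)\cos\vartheta(\alpha,r).
\]
At a zero of $w_\alpha$, we have $\partial_r\vartheta=((w_\alpha')^2-w_\alpha w_\alpha'')/\varrho^2=1$. So $\vartheta(\alpha,\cdot)$ meets each multiple of $\pi$ at most once and crosses it upwards. For small $\alpha$, this implies
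\[
 \vartheta(\alpha,1)-\vartheta(\alpha,r_0)\ge\pi(Z(\alpha)-1).
\]
Since $w_\alpha(1)$ never vanishes, $\vartheta(\alpha,1)$ stays between two consecutive multiples of $\pi$. We conclude that $\vartheta(\alpha,r_0)\to-\infty$ as $\alpha\to0$. By continuity in $\alpha$, each of the conditions
\[
 w_\alpha(r_0)<0\qquad\text{and}\qquad0<w_\alpha(r_0)<\theta_2-\theta_1
\]
therefore holds for arbitrarily small $\alpha$. They imply $u_\alpha=u_1$ and $u_\alpha=u_2$, respectively, near the sphere of radius $r_0$.

Both conditions are open in $r_0$. By compactness, for each $m\ge5$ there is a finite set of parameters in $(0,1/m)$ such that, at every $r_0\in[1/m,1/2-1/m]$, each condition holds for one of them. Arranging the union of these sets in decreasing order gives the required sequence.
\end{proof}

Exact data are admissible for the noise bounds $\delta_k=\alpha_k/c$. The example thus meets the source condition, the strict complementarity condition and the \emph{a priori} rule $\alpha=c\delta$ of \cite{CD}. It diverges at points near which $u^\dag$ is constant. On the other hand, Proposition~\ref{prop:source} and the Borel--Cantelli lemma show that the same source is recovered almost everywhere along any sequence with $\sum_k\alpha_k^{1/3}<\infty$.

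\section{Conclusion}

For the Poisson source problem with exact data, multi-bang reconstructions are eventually within one label of the truth at almost every point. With at least three labels and $\alpha_{k+1}/\alpha_k\to1$, a generic source attains this bound almost everywhere. A source condition combined with an active set condition of exponent $1/2$ does not prevent divergence. Almost everywhere convergence can be restored by passing to a subsequence or, when $\sum_k\delta_k^2/\alpha_k<\infty$, by averaging over balls of radius $\alpha_k^{1/4}$.

Some questions remain open. We do not know whether the reconstructions from exact data converge almost everywhere for every $u^\dag\in U$ along a geometric sequence such as $\alpha_k=2^{-k}$. The ring example also leaves open whether an active set condition with exponent $1$, or finite perimeter of the level sets, is sufficient. Finally, our constructions use that $(K^*K)^{-1}$ is a local operator of fourth order, so nonlocal problems such as tomography would require different arguments.

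\end{document}
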